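# Contraction and chaos of Kalman filters for square-root models, with applications to the Kalman particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recursive stage of the Kalman particle filter of He, Khedher and Spreij, each parameter particle inherits a Kalman mean and variance that were computed for other parameter values. We ask whether the inner Kalman filter forgets the resulting error. For square-root models this filter is nonlinear, because its own mean, truncated at zero, is plugged into the transition variance. For the Cox–Ingersoll–Ross (CIR) model the answer depends on a term of order $\delta^2$ in that variance, where $\delta$ is the time step. With the exact conditional variance, the filter is a strict contraction in a hyperbolic metric, for all positive parameters, all time steps and all observations. On compact parameter sets this yields a time-uniform bound on the inherited error. With the variance obtained by freezing the diffusion coefficient, as in the Kalman particle filter, the filter can be chaotic. For small $\delta$, in an explicit range of misspecified parameters and with noisy CIR yields as data, it almost surely has a positive Lyapunov exponent and does not forget. For a nondegenerate class of stochastic volatility models, we show that the exact-variance filter forgets along all bounded data if and only if the volatility factor decouples from the others.

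*Keywords:* affine process, Kalman filter, particle filter, filter stability, hyperbolic metric, Lyapunov exponent

## 1 Introduction

We first explain the question and its relation to earlier work, and then summarize the answer.

### 1.1 Problem description and background

Affine term structure models are commonly calibrated with a Kalman filter, even when the state is not Gaussian. The conditional variance of a square-root factor depends on the unobserved state. One therefore evaluates it at the filtered mean and replaces a negative mean by zero, see [5, 8, 9] and [4, (17)–(18)]. This couples the variance recursion to the mean, and through the mean to the data. The classical stability theory of the Kalman filter no longer applies.

He, Khedher and Spreij [10] use a Kalman filter for such models as the inner layer of a particle filter for the parameters. Two features of their algorithm matter here. The transition is made Gaussian by freezing the diffusion coefficient between observations. Moreover, after an initial stage the inner filter is not re-run when a particle moves, but continues from the mean and variance of its ancestor.

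Their analysis assumes that the optimal filter is Lipschitz in the parameter, and its constants depend on the number of steps. Since the algorithm runs for thousands of steps, it is natural to ask: *does the filter that is actually run forget what it inherits?* An answer is needed at wrong parameter values too, since the particles explore the whole prior.

Earlier results do not seem to cover this question. The time-uniform bounds for nested particle filters [6, 7] assume stability of the optimal filter. Bougerol [3] proved that the Riccati recursion contracts a Riemannian metric on covariance matrices, for coefficients that do not depend on the filter. Stability results for nonlinear Kalman filters, such as [12], concern additive noise. The quasi-likelihood theory for affine models in [11] rests on the best linear filter, whose gains do not depend on the data. In the study of volatility models, forgetting is called invertibility [14], and it can fail for EGARCH-type recursions [13]. We know of no earlier proof or disproof of it for the filters considered here.

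### 1.2 Contribution

We obtain three results.

1. **Exact variance, one factor.** The filter is a strict contraction for every observation (Theorem 3.3). The proof identifies the filter state with a point of the hyperbolic plane, using the Feller ratio as a scale. On compact parameter sets we deduce a time-uniform bound on the difference between the recursive and the re-run Kalman filter (Theorem 3.5 and Corollary 3.6). We also obtain a uniform law of large numbers for the quasi-likelihood under stationary, ergodic, square-integrable data (Corollary 3.7).

2. **Frozen variance, one factor.** Let the data come from a CIR model, and run the filter with a long-term mean that is too high. In the regime of Assumption 4.1, whose main condition is that an explicit number $K$ exceeds $4$, the filter is almost surely chaotic for small time steps (Theorem 4.7).

3. **Stochastic volatility.** Under the nondegeneracy Assumption 5.1, we determine exactly when the exact-variance filter forgets along all bounded data (Theorem 5.2). In all other cases, some constant yield curve produces two steady states.

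The first result follows the spirit of [3], but the metric has to control the mean and the variance together. The second uses the standard method of invariant cones [15], and the idea of letting noise control the steps at which the cone condition fails, as in [2].

### 1.3 Organization of the paper

Section 2 defines the filters. Sections 3 and 4 treat the exact and the frozen variance in the CIR model. Section 5 deals with stochastic volatility, and Section 6 concludes.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$-norm and $\|\cdot\|_{\rm TV}$ for total variation. We put $x^+=\max\{x,0\}$ and $\log^-x=(-\log x)^+$. For $S=(m,P)$, the normal law with mean $m$ and covariance $P$ is $\mathcal N(S)$. The upper and lower densities of a set $I\subset\mathbb N$ are the upper and lower limits of $\#(I\cap[1,n])/n$. Positive constants $c,C$ may change from line to line.

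## 2 Set up and background on Kalman filters for the CIR model

### 2.1 State space model

For $\theta=(\alpha,\beta,\sigma)\in(0,\infty)^3$, the short rate solves
$$dx_t=\alpha(\beta-x_t)\,dt+\sigma\sqrt{x_t}\,dW_t .$$
Write $x_k$ for its value at time $k\delta$. Yields with maturities $\tau_1,\dots,\tau_L$ are observed as
$$y_k=Hx_k+\beta G+v_k, \tag{2.1}$$
where the $v_k$ are i.i.d. $\mathcal N(0,hI)$ with $h>0$, independent of $x$. The coefficients are
$$H_l=\frac{\psi(\tau_l)}{\tau_l},\qquad G_l=\frac{\alpha}{\tau_l}\int_0^{\tau_l}\psi(t)\,dt,\qquad \psi'=1-\alpha\psi-\tfrac12\sigma^2\psi^2,\quad\psi(0)=0 .$$
They are positive, smooth in $(\alpha,\sigma)$, and satisfy $H_l+G_l\le1$. The Kalman update uses $y_k$ only through the implied short rate $\bar y_k$, which has noise variance $r$, where
$$\bar y_k=\frac{H^\top(y_k-\beta G)}{|H|^2},\qquad r=\frac h{|H|^2}.$$
Note that $\bar y_k$ can be negative even when all yields are positive.

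### 2.2 Kalman filter with exact and with frozen variance

Put $\phi=e^{-\alpha\delta}$ and $b=\beta(1-\phi)$. The filter state $S_k=(m_k,P_k)$ lies in $\mathbb S=[0,\infty)\times(0,\infty)$. Prediction and update are given by
$$m_k^-=\phi m_{k-1}+b,\qquad P_k^-=\phi^2P_{k-1}+Q(m_{k-1}), \tag{2.2}$$
$$\frac1{P_k}=\frac1{P_k^-}+\frac1r,\qquad \frac{m_k}{P_k}=\Big(\frac{m_k^-}{P_k^-}+\frac{\bar y_k}r\Big)^+ . \tag{2.3}$$
We abbreviate this as $S_k=\Psi^\theta_{y_k}(S_{k-1})$. The *exact variance* is the conditional variance of the CIR transition,
$$Q(m)=q_1m+q_0,\qquad q_1=\frac{\sigma^2\phi(1-\phi)}{\alpha},\qquad q_0=\frac{\sigma^2\beta(1-\phi)^2}{2\alpha}. \tag{2.4}$$
The approximation in [10, Section 4.1.2] gives the *frozen variance*
$$Q(m)=qm,\qquad q=\frac{\sigma^2(1-\phi^2)}{2\alpha}. \tag{2.5}$$
The two differ by $\sigma^2(1-\phi)^2(\beta-m)/(2\alpha)$, which is $O(\delta^2)$ for fixed $\theta$ and $m$.

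The substitution of the filtered mean and the treatment of negative means are not spelled out in [10]. We use the standard convention, as in [4, (17)–(18)].

We say that a filter *forgets* along a data sequence if $\|\mathcal N(S_n)-\mathcal N(\tilde S_n)\|_{\rm TV}\to0$ for any two initial values.

## 3 Stability analysis for the exact variance

In this section $Q$ is given by (2.4). We use the coordinates $\eta=m/P$ and $\lambda=1/P$, and put
$$\nu=\frac{\alpha\beta}{\sigma^2},\qquad Z=\eta+2i\sqrt{\nu\lambda}.$$
This identifies $\mathbb S$ with the quadrant $\{\operatorname{Re}Z\ge0\}$ of the upper half-plane. The quadrant is closed and geodesically convex for the Poincaré metric $|dZ|/\operatorname{Im}Z$. We denote the Poincaré distance by $\operatorname{dist}$. A tangent vector $(\eta',\lambda')$ has squared length
$$\frac{U_1^2+\nu U_2^2}{4\nu},\qquad\text{where } U_1=\frac{\eta'}{\sqrt\lambda},\quad U_2=\frac{\lambda'}{\lambda}. \tag{3.1}$$
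We treat prediction and update in turn. All curves below are Lipschitz.

### 3.1 Prediction

**Lemma 3.1.** *The prediction step (2.2) does not increase the length of any curve in $\mathbb S$.*

*Proof.* With (2.4), the prediction is the time-$\delta$ map of
$$\dot m=\alpha(\beta-m),\qquad \dot P=-2\alpha P+\sigma^2m .$$
This flow preserves $\mathbb S$. In the new coordinates it reads
$$\dot\eta=\alpha\beta\lambda+\alpha\eta-\sigma^2\eta^2,\qquad \dot\lambda=(2\alpha-\sigma^2\eta)\lambda .$$
A tangent vector carried by the flow therefore satisfies
$$\dot U_1=\alpha\beta\sqrt\lambda\,U_2-\tfrac32\sigma^2\eta\,U_1,\qquad \dot U_2=-\sigma^2\sqrt\lambda\,U_1 .$$
Since $\nu\sigma^2=\alpha\beta$, the cross terms cancel, and
$$\frac{d}{dt}\big(U_1^2+\nu U_2^2\big)=-3\sigma^2\eta\,U_1^2\le0 . \qquad\square$$

### 3.2 Update

**Lemma 3.2.** *If $P\ge\underline P$ along a curve, the update (2.3) multiplies its length by at most $(1+\underline P/r)^{-1/2}$.*

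*Proof.* The update is the translation $(\eta,\lambda)\mapsto(\eta+\bar y_k/r,\lambda+1/r)$, followed by $\eta\mapsto\eta^+$. The translation multiplies $U_1$ by $(1+P/r)^{-1/2}$ and $U_2$ by $(1+P/r)^{-1}$. The truncation preserves $U_2$ and does not increase $|U_1|$. $\square$

### 3.3 Contraction of the filter

Define $\underline P_1=q_0$ and $\underline P_{k+1}=q_0+\phi^2r\underline P_k/(r+\underline P_k)$.

**Theorem 3.3.** *Let $\alpha,\beta,\sigma,\delta,r>0$, and let $(\bar y_k)$ be any real sequence. Any two solutions of (2.2)–(2.4) satisfy*
$$\operatorname{dist}(S_n,\tilde S_n)\le\prod_{k=1}^n\Big(1+\frac{\underline P_k}r\Big)^{-1/2}\operatorname{dist}(S_0,\tilde S_0).$$
*In particular, every step is a contraction with constant $(1+q_0/r)^{-1/2}$.*

*Proof.* By induction, every solution has $P_k^-\ge\underline P_k$. Join $S_0$ and $\tilde S_0$ by a geodesic, which lies in $\mathbb S$, and apply Lemmas 3.1 and 3.2 to its successive images. $\square$

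**Remark 3.4.** The $\underline P_k$ increase to the positive root $\underline P$ of $X^2+(r(1-\phi^2)-q_0)X=q_0r$. For fixed $\theta$ and $r$, the ratio $\underline P/(r\delta)$ tends to $\sqrt{\alpha^2+\alpha\beta\sigma^2/(2r)}-\alpha>0$ as $\delta\to0$. Hence the asymptotic contraction rate per unit of time does not degenerate.

### 3.4 Error of the recursive step

Fix $\delta$, $h$, the maturities and a compact convex set $\Theta\subset(0,\infty)^3$. Let $S_n^\theta$ be the filter run with the constant parameter $\theta$. Let $\hat S_k=\Psi^{\theta_k}_{y_k}(\hat S_{k-1})$ be the filter run with changing parameters, from the same initial value.

**Theorem 3.5.** *There are $C<\infty$ and $\rho<1$ such that, for all data, all $\theta,\theta_1,\theta_2,\ldots\in\Theta$ and all $n\geq1$,*
$$\|\mathcal N(\hat S_n)-\mathcal N(S_n^\theta)\|_{\rm TV}\le C(1+|y_n|)\sum_{k=1}^n\rho^{n-k}(1+|y_k|)\,|\theta_k-\theta| .$$

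*Proof.* Both $m^-$ and $P^-$ are linear combinations of some of $1,m,P$, with positive coefficients that are smooth in $\theta$. Hence the $\theta$-gradients of $\log m^-$ and $\log P^-$ are bounded uniformly on $\mathbb S\times\Theta$. Also $1/P^-\le1/q_0$ and $m^-/P^-\le\max\{\phi/q_1,b/q_0\}$.

It follows that the coordinates of $\Psi_y^\theta(S)$ satisfy $c\le\lambda\le C$ and $0\le\eta\le C(1+|y|)$. They are Lipschitz in $\theta$ with constant $C(1+|y|)$. By (3.1), for the metric belonging to $\theta$,
$$\operatorname{dist}\big(\Psi_y^{\theta'}(S),\Psi_y^\theta(S)\big)\le C(1+|y|)\,|\theta'-\theta| .$$
Let $\rho=\max_\Theta(1+q_0/r)^{-1/2}$. Theorem 3.3 and the triangle inequality give
$$\operatorname{dist}(\hat S_k,S_k^\theta)\le\rho\operatorname{dist}(\hat S_{k-1},S_{k-1}^\theta)+C(1+|y_k|)\,|\theta_k-\theta| .$$
It remains to show that
$$\|\mathcal N(\hat S_n)-\mathcal N(S_n^\theta)\|_{\rm TV}\le C(1+|y_n|)\operatorname{dist}(\hat S_n,S_n^\theta). \tag{3.2}$$
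This is trivial if the distance exceeds $1$. Otherwise the differences in $\eta$ and $\lambda$ are at most $C$ times the distance. The differences in $m$ and $P$ are then bounded by the right side of (3.2). Since the variances lie in a compact subset of $(0,\infty)$, (3.2) follows. $\square$

The argument for (3.2), together with Theorem 3.3, also shows that the filter forgets along all data of subexponential growth.

Now consider the Kalman particle filter of [10] with $N$ particles in $\Theta$, but with the variance (2.4). In its recursive stage, each particle receives a conditionally centred Gaussian jitter with covariance at most $V_NI$. We project the result onto $\Theta$. Let $\theta_n^{(i)}$ and $\hat S_n^{(i)}$ be the parameter and the filter state of particle $i$.

**Corollary 3.6.** *Suppose that $\sup_k\|y_k\|_p<\infty$ for all $p\ge1$. Then, for every $p\ge1$ and with $C_p$ independent of $N$,*
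$$\sup_n\Big\|\max_{i\le N}\big\|\mathcal N(\hat S_n^{(i)})-\mathcal N\big(S_n^{\theta_n^{(i)}}\big)\big\|_{\rm TV}\Big\|_p\le C_p\sqrt{V_N\log(2N)} .$$

*Proof.* Let $(\theta_k)$ be the ancestral line of a particle, taken to be constant up to the last re-run. Let $\chi_j$ be the largest norm of the $N$ jitters at time $j$, with $\chi_j=0$ before the recursive stage. Then $|\theta_k-\theta_n|\le\sum_{j=k+1}^n\chi_j$. The Gaussian tail bound gives $\|\chi_j\|_{3p}\le C_p\sqrt{V_N\log(2N)}$. Apply Theorem 3.5 with $\theta=\theta_n$, Hölder's inequality, and $\sum_jj\rho^j<\infty$. $\square$

For the choice $V_N=N^{-3/2}$ of [10], the bound is $O(N^{-3/4}\sqrt{\log N})$.

The contraction also controls the quasi-likelihood that weights the particles. Let $\ell_k^\theta$ be the log-density of $\mathcal N(Hm_k^-+\beta G,\,P_k^-HH^\top+hI)$ at $y_k$.

**Corollary 3.7.** *Let $(y_k)_{k\in\mathbb Z}$ be stationary and ergodic, with $\mathbb E|y_0|^2<\infty$. Almost surely, $n^{-1}\sum_{k=1}^n\ell_k^\theta$ converges uniformly on $\Theta$ to a continuous deterministic function that does not depend on $S_0$.*

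*Proof.* For fixed $S_0$ we have $\sup_\theta\operatorname{dist}(\Psi_y^\theta(S_0),S_0)\le C(1+|y|)$. By Theorem 3.3, the filters started at time $-j$ therefore converge as $j\to\infty$, uniformly in $\theta$. The limit $\bar S_k^\theta$ is stationary, ergodic and continuous in $\theta$. Almost surely, $\sup_\theta\operatorname{dist}(S_k^\theta,\bar S_k^\theta)=O(\rho^k)$ for every initial value.

The inequality $m_k\le\phi m_{k-1}+b+|\bar y_k|$ gives $\sup_\theta\bar m_0^\theta\in L^2$. For $P_{k-1}\le r$, the function $\ell_k^\theta$ and its gradient in $S_{k-1}$ are bounded by $C(1+|y_k|^2+m_{k-1}^2)$. So replacing $S^\theta$ by $\bar S^\theta$ changes the terms by an almost surely summable amount, uniformly in $\theta$. Finally, averages of a stationary ergodic sequence in $C(\Theta)$ with integrable supremum norm converge uniformly to their mean, see [14]. $\square$

## 4 Instability analysis for the frozen variance

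In this section $Q$ is given by (2.5). The data follow (2.1), with a stationary CIR process of parameter $\theta_*=(\alpha_*,\beta_*,\sigma_*)$ and the corresponding coefficients $H_*,G_*$. The filter uses $\theta=(\alpha,\beta,\sigma)$ and the correct $h$. Define
$$K=-\frac qr\,\mathbb E\bar y_k=\frac qh\,H^\top\big(\beta G-\beta_*(H_*+G_*)\big). \tag{4.1}$$

**Assumption 4.1.** The maturities and the numbers $\alpha,\sigma,\alpha_*,\beta_*>0$, $\gamma\in(0,1]$ and $C_0>K_0>4$ are fixed. The positive numbers $\delta,h,\beta,\sigma_*$ satisfy
$$K_0\le K\le C_0,\qquad \delta/C_0\le h\le C_0,\qquad \sigma_*^2\le C_0\min\{1,h\delta^{\gamma-1}\}.$$

This covers two situations in particular.

- The law of the data, that is $\theta_*$ and $h$, is fixed and arbitrary. Then $\beta$ ranges over an interval of values of order $1/\delta$.
- The parameter $\theta$ is fixed, with $\beta H^\top G>\beta_*\sum_lH_l$. Then $h$ is a suitable multiple of $\delta$, and $\sigma_*^2\le\delta^\gamma$. Here all parameters stay bounded.

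Below, $\delta$ is small, and $c,C$ depend only on the fixed quantities. Initial values may be random, provided that, jointly with $x$, they are independent of $(v_k)_{k\ge1}$. Let $\mathcal F_k$ be generated by the initial values, the whole path $x$ and $v_1,\dots,v_k$.

The mechanism is as follows. While the mean is truncated to zero, the frozen variance vanishes and the precision $1/P_k$ is stretched. When the precision becomes so large that the mean turns positive, it is folded back with a slope of modulus greater than one. The lemmas below make this precise and bound the effect of exceptional observations.

### 4.1 The rescaled recursion

Put
$$u_k=\frac{qb}{P_k},\quad w_k=\frac{qm_k}{P_k},\quad a_k=\frac{qm_k^-}{P_k^-},\quad z_k=\frac{q\bar y_k}r,\quad \varepsilon=\frac{qb}r,\quad D_k=\phi^2+w_k .$$
Since $P_{k+1}^-=D_kP_k$, the filter becomes
$$u_{k+1}=\varepsilon+\frac{u_k}{D_k},\qquad a_{k+1}=\frac{u_k+\phi w_k}{D_k},\qquad w_{k+1}=(a_{k+1}+z_{k+1})^+ . \tag{4.2}$$
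Both $u_k$ and $a_k$ are $\mathcal F_{k-1}$-measurable.

**Lemma 4.2.** *For $k\ge2$, every solution satisfies*
$$0<u_k-\varepsilon\le a_k\le\bar a_k:=\max\Big\{2,\frac{\varepsilon-z_{k-1}}{\phi^2}\Big\},\qquad w_k\le\bar w_k:=(\bar a_k+z_k)^+ .$$

*Proof.* The inequalities $0<u_k-\varepsilon\le a_k$ hold for all $k\ge1$ by (4.2). Hence $w_{k-1}\ge u_{k-1}-\varepsilon+z_{k-1}$, and
$$u_{k-1}+\phi w_{k-1}\le2w_{k-1}+\varepsilon-z_{k-1}\le\bar a_kD_{k-1}. \qquad\square$$

### 4.2 Expansion

We treat two cases together.

- In the *difference case* there are two solutions with $P_1\ne\tilde P_1$, and $\Delta$ denotes their difference, as in $\Delta u_k=u_k-\tilde u_k$.
- In the *derivative case* the two solutions coincide, and $\Delta$ denotes $\partial/\partial P_0$. These derivatives exist almost surely, because $a_k+z_k$ has a density given $\mathcal F_{k-1}$.

In both cases $\Delta u_1\ne0$. As long as $\Delta u_k\neq0$, define
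$$\xi_k=\frac{\Delta a_k}{\Delta u_k},\qquad T_k=D_k-u_k\frac{\Delta w_k}{\Delta u_k},\qquad M_k=\frac{\Delta u_{k+1}}{\Delta u_k}.$$
From (4.2) we have $a_{k+1}=u_{k+1}-\varepsilon+\phi-\phi^3/D_k$. It follows that
$$M_k=\frac{T_k}{D_k\tilde D_k},\qquad \xi_{k+1}=1+\frac{\phi^3}{T_k}\,\frac{\Delta w_k}{\Delta u_k}\quad\text{if }T_k\neq0. \tag{4.3}$$
In particular,
$$w_k=\tilde w_k=0\quad\Longrightarrow\quad M_k=\phi^{-2},\quad \xi_{k+1}=1 . \tag{4.4}$$
We call $k$ a *split time* if exactly one of $w_k,\tilde w_k$ is zero.

**Lemma 4.3.** *There is $\omega\in(0,\frac12]$, depending only on $K_0$ and $C_0$, with the following property. Suppose that $\varepsilon\le\omega$, $1-\phi\le\omega$, and $|z_j+K|\le\omega$ for $j=k-2,k-1,k$, where $k\ge3$ is not a split time. If $\xi_k\in[\frac12,1]$, then $\xi_{k+1}\in[\frac12,1]$ and $|M_k|\ge1$. If moreover $w_k>0$, then $|M_k|\ge K_0/4$.*

*Proof.* By (4.4) we may assume that $w_k,\tilde w_k>0$. Then $\Delta w_k=\Delta a_k$.

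The hypotheses give $\bar w_{k-1},\bar w_k\le C\omega$, so $D_k,\tilde D_k\le1+C\omega$. Since $a_k>-z_k$,
$$u_k=\varepsilon+a_k-\phi w_{k-1}/D_{k-1}\ge K_0-C\omega .$$
Using $2\xi_k\ge1$, we obtain
$$-T_k=u_k\xi_k-D_k\ge\xi_k(u_k-2D_k)\ge\xi_k(K_0-2-C\omega).$$
For small $\omega$ this is at least $2\xi_k$. Hence $\xi_{k+1}=1-\phi^3\xi_k/|T_k|$ lies in $[\frac12,1]$. Moreover,
$$|M_k|\ge\frac{K_0-2-C\omega}{2(1+C\omega)^2}\ge\frac{K_0}4$$
for small $\omega$, because $K_0>4$. $\square$

### 4.3 Estimates on the observations

Fix $\omega$ as in Lemma 4.3. Put $s=q/\sqrt r$, $n_0=\lceil1/\delta\rceil$ and $A_j=\{|z_j+K|\le\omega\}$. Let $E_k$ be the event that $A_j$ occurs for all $j\in[k-n_0-2,k]$ and that $\bar w_j=0$ for some $j\in[k-n_0,k-1]$.

Since $q$ is of order $\delta$, the number $s$ is of order $\delta/\sqrt h$. Thus $c\delta\le s\le C\sqrt\delta$.

**Lemma 4.4.** *We have $\varepsilon\le C\delta$, $\ \mathbb P(A_j^c)\le C\delta^5$, $\ \mathbb E\bar w_j^2\le Cs^2$ and $\mathbb P(E_k^c)\le C\delta^4$.*

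*Proof.* As $q/r\le C$ and $K\le C_0$, formula (4.1) gives $q\beta/r\le C$. Hence $\varepsilon=(1-\phi)q\beta/r\le C\delta$.

Write
$$z_j=-K+s(\zeta_j+X_j),\qquad \zeta_j=\frac{H^\top v_j}{|H|\sqrt h},\qquad X_j=\frac{H^\top H_*}{|H|\sqrt h}\,(x_j-\beta_*).$$
The $\zeta_j$ are independent standard normal variables. The stationary Gamma law of $x$ has moments bounded uniformly in $\sigma_*^2\le C_0$. Apply the Burkholder–Davis–Gundy inequality to
$$x_t-\beta_*=\sigma_*\int_{-\infty}^te^{-\alpha_*(t-t')}\sqrt{x_{t'}}\,dW_{t'},$$
and then to the increment over one step. This gives $\|x_j-\beta_*\|_p\le C_p\sigma_*$ and $\|x_j-x_{j-1}\|_p\le C_p\sigma_*\sqrt\delta$. By Assumption 4.1,
$$\|sX_j\|_p+\|X_j-X_{j-1}\|_p\le C_p\delta^{\gamma/2}\qquad\text{for all }p\geq1 .$$
Markov's inequality with large $p$ shows that $A_j^c$ and $\{X_j-X_{j-1}>1\}$ have probability at most $C\delta^5$.

On $A_{j-1}$ we have $\bar a_j=(\varepsilon-z_{j-1})/\phi^2\le-z_{j-1}+C\delta$. Hence, for a constant $C_1$,
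$$\bar w_j\le s\,(\zeta_j-\zeta_{j-1}+X_j-X_{j-1}+C_1)^+\qquad\text{on }A_{j-1}. \tag{4.5}$$
Since $\|\bar w_j\|_4\le C$, the complement of $A_{j-1}$ contributes at most $C\delta^{5/2}\le Cs^2$ to $\mathbb E\bar w_j^2$. This proves the third bound.

For even $j$, the events $\{\zeta_j-\zeta_{j-1}\le-C_1-1\}$ are independent and have a fixed positive probability. So (4.5) gives $\mathbb P(E_k^c)\le Cn_0\delta^5+e^{-cn_0}\le C\delta^4$. $\square$

The sequence $(z_k)$ is stationary, ergodic and integrable. By Lemma 4.2, every solution therefore satisfies
$$\varepsilon\le u_n=o(n)\quad\text{almost surely}. \tag{4.6}$$

**Lemma 4.5.** *Almost surely, the set $\{k:w_k>0\}$ has lower density at least $ch$.*

*Proof.* We have $u_{k+1}\ge u_k/D_k$ and $\log D_k\le-2\alpha\delta+w_k/\phi^2$. Summing over $k$ and using (4.6), we get
$$\liminf_n\frac1n\sum_{k=2}^nw_k\ge2\alpha\delta\phi^2 .$$
Now $w_k\le\bar w_k\mathbf 1_{\{w_k>0\}}$. By the Cauchy–Schwarz inequality and the ergodic theorem, the lower density is at least
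$$\frac{(2\alpha\delta\phi^2)^2}{\mathbb E\bar w_2^2}\ge\frac{c\delta^2}{s^2}\ge ch. \qquad\square$$

### 4.4 Exceptional steps

For $\kappa>0$, let $B_k\in\mathcal F_{k-1}$ be the event that $|\log(u_j/\tilde u_j)|\le\kappa$ for $j=k-1,k$. In the derivative case $B_k$ always occurs. Put $R_k=\mathbf 1_{B_k}\log^-|T_k|$.

**Lemma 4.6.** *Almost surely, $\Delta u_k\ne0$ for all $k\ge1$. There is $\kappa>0$, independent of the initial values, such that for $k\ge3$:*

1. *$\mathbb E[R_k^p\mid\mathcal F_{k-1}]\le C\log^p(1/\delta)$ for $p=2,4$;*
2. *on $B_k\cap A_{k-2}\cap A_{k-1}$, the probability given $\mathcal F_{k-1}$ that $k$ is a split time is at most $\delta^5$.*

*Proof.* Condition on $\mathcal F_{k-1}$ and suppose that $\Delta u_k\ne0$. Then $z_k$ is normal with variance $s^2$, and $T_k$ is a piecewise affine function of $z_k$. It equals $\phi^2$ on the half-line where $w_k=\tilde w_k=0$. It has slope $1$ on the half-line where both are positive.

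In the difference case there is also an interval of length $|\Delta a_k|$ on which $k$ is a split time. As $T_k=(u_k\tilde D_k-\tilde u_kD_k)/\Delta u_k$, the slope there is $u_k/\Delta u_k$ or $-\tilde u_k/\Delta u_k$. In both cases $T_k\ne0$ almost surely, so $\Delta u_{k+1}\ne0$, and the first claim follows by induction.

Take $\kappa\le\log2$. On $B_k$ the nonzero slopes then have modulus at least $1$. Therefore
$$\mathbb P(|T_k|\le t\mid\mathcal F_{k-1})\le2t/s\qquad\text{for }0<t<\phi^2 .$$
Since $s\ge c\delta$, integrating this tail bound gives statement 1.

By (4.2),
$$a_k=\phi+(u_k-\varepsilon)\big(1-\phi^3/u_{k-1}\big).$$
On $A_{k-2}\cap A_{k-1}$, Lemma 4.2 places $u_{k-1},u_k,\tilde u_{k-1},\tilde u_k$ in the compact interval $[\varepsilon,C]$. We can thus choose $\kappa$ so small that $|\Delta a_k|\le s\delta^5$ when $B_k$ also occurs. This gives statement 2. $\square$

### 4.5 Chaos of the filter

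**Theorem 4.7.** *There are $\delta_0,c>0$, depending only on the fixed quantities in Assumption 4.1, such that under this assumption and for $\delta\le\delta_0$, the frozen-variance filter has the following properties.*

1. *For every initial value, almost surely*
$$\liminf_{n\to\infty}\frac1n\log\Big|\frac{\partial P_n}{\partial P_0}\Big|\ge ch>0 .$$
2. *There is $\kappa>0$, independent of the initial values, such that any two solutions with $P_1\ne\tilde P_1$ almost surely satisfy*
$$\limsup_{n\to\infty}\big|\log(P_n/\tilde P_n)\big|\ge\kappa .$$

*In particular, the filter almost surely does not forget.*

*Proof.* Let $\Omega_0$ be the event that $B_k$ occurs for all large $k$. We argue almost surely on $\Omega_0$.

Combine Lemmas 4.4 and 4.6 with the ergodic theorem and the strong law for $L^2$-bounded martingale differences. This shows that the split times have upper density at most $C\delta^5$, and that
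$$\limsup_n\frac1n\sum_{k=3}^n(R_k+2\bar w_k)^2\le C\log^2(1/\delta). \tag{4.7}$$

Call $k\ge n_0+3$ *good* if $E_k$ occurs and $[k-n_0,k]$ contains no split time. The remaining times have upper density at most $C\delta^4+C(n_0+1)\delta^5\le C\delta^4$.

If $k$ is good, choose $j\in[k-n_0,k-1]$ with $\bar w_j=0$. By Lemma 4.2 and (4.4), $\xi_{j+1}=1$. Applying Lemma 4.3 at the times $j+1,\dots,k$ gives
$$\log|M_k|\ge\mathbf 1_{\{w_k>0\}}\log(K_0/4).$$
At every other large time, (4.3) gives $\log|M_k|\ge-R_k-2\bar w_k$. By Lemma 4.5, (4.7) and the Cauchy–Schwarz inequality,
$$\liminf_n\frac1n\log|\Delta u_n|\ge(ch-C\delta^4)\log(K_0/4)-C\delta^2\log(1/\delta).$$
Since $h\ge\delta/C_0$, the right side is at least a constant multiple of $h$ for small $\delta$.

In the derivative case $\Omega_0$ is the whole space. Statement 1 then follows from $P_n=qb/u_n$ and (4.6).

In the difference case, exponential growth of $|\Delta u_n|$ contradicts (4.6). So $\mathbb P(\Omega_0)=0$, which gives statement 2. Finally, normal laws whose variance ratio is bounded away from $1$ are bounded apart in total variation. $\square$

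The separation $\kappa$ does not depend on the size of the initial discrepancy. In this regime, making an inherited error smaller does not keep it small.

**Remark 4.8 (the constant 4).** For constant data $z_k=-K<0$, a fixed point of (4.2) with $w>0$ corresponds to a solution $D>1$ of
$$K=\frac{\varepsilon}{D-1}+(D-\phi^2)\Big(\frac\phi D-1\Big).$$
There is one in $(1,1+\varepsilon/K)$. The Jacobian at that point has determinant $(\phi/D)^3<1$. As $\varepsilon\to0$ and $\phi\to1$, the determinant tends to $1$ and the trace to $2-K$. Near this limit, the fixed point is therefore attracting for $K<4$ and a saddle for $K>4$. Since $m>0$ there, this instability does not depend on how negative means are treated.

**Remark 4.9 (size of $K$).** Consider the CIR experiment of [10], where $\theta_*=(0.45,0.001,0.017)$ and $h=10^{-8}$. Take $\delta=1/250$ and the maturities $1,\dots,30$. At $\theta=(0.45,0.005,0.05)$, close to the centre of the prior used there, (4.1) gives $K\approx14$. So values above $4$ occur for realistic parameters. We have not computed $\delta_0$, and we do not claim that Theorem 4.7 applies to that experiment.

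## 5 Models with stochastic volatility

We now ask whether Theorem 3.3 extends to the stochastic volatility models of [10],
$$dx_t=A(\beta-x_t)\,dt+\sqrt{x_t^{(1)}}\,\tilde\Sigma\,dW_t,\qquad y_k=Hx_k+H^0+v_k ,$$
with $x_t\in\mathbb R_+\times\mathbb R^{d-1}$ and $d\ge2$.

**Assumption 5.1.** The matrix $A$ is diagonal with positive entries $\alpha_j$, and $\alpha_j\ne\alpha_1$ for $j\ge2$. Furthermore $\beta_1>0$, and both $\Gamma=\tilde\Sigma\tilde\Sigma^\top$ and $J=H^\top H/h$ are positive definite.

Put $F=e^{-A\delta}$ and $\bar y_k=(H^\top H)^{-1}H^\top(y_k-H^0)$. Let $\mathcal T$ replace the first coordinate of a vector by its positive part. The filter is
$$P_k^-=FP_{k-1}F+Q_0+m_{k-1}^{(1)}Q_1,\qquad P_k^{-1}=(P_k^-)^{-1}+J, \tag{5.1}$$
$$m_k=\mathcal T\big(\Phi_k(\beta+F(m_{k-1}-\beta))+P_kJ\bar y_k\big),\qquad \Phi_k=P_k(P_k^-)^{-1}=I-P_kJ . \tag{5.2}$$
With $\Gamma_t=e^{-At}\Gamma e^{-At}$, the exact variance has
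$$Q_1=\int_0^\delta e^{-\alpha_1(\delta-t)}\Gamma_t\,dt,\qquad Q_0=\beta_1\int_0^\delta\big(1-e^{-\alpha_1(\delta-t)}\big)\Gamma_t\,dt .$$
The frozen variance has $Q_1=\int_0^\delta\Gamma_t\,dt$ and $Q_0=0$.

**Theorem 5.2.** *Let Assumption 5.1 hold and let $\delta>0$. The exact-variance filter forgets along every bounded data sequence if and only if*
$$\Gamma_{1j}=J_{1j}=0\qquad\text{for all }j\ge2 . \tag{5.3}$$
*If (5.3) fails, then for either variance there is a constant data sequence for which the filter has two distinct fixed points.*

*Proof. Necessity.* Replace $m^{(1)}_{k-1}$ in (5.1) by a constant $\mu>0$. The resulting map is monotone and bounded by $J^{-1}$, so its iterates from $0$ increase to a fixed point $P(\mu)$. Let $\Pi(\mu)$ be the corresponding predicted covariance. Then $0<P(\mu)<J^{-1}$. Since $\Pi(\mu)\ge\mu Q_1$, we have $\Pi(\mu)^{-1}\to0$ and $P(\mu)\to J^{-1}$ as $\mu\to\infty$.

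For constant data $\bar y$, the pair $(m,P(\mu))$ is a fixed point of the filter if $m^{(1)}=\mu$ and
$$B(\mu)(m-\beta)=J(\bar y-\beta),\qquad B(\mu)=J+\Pi(\mu)^{-1}(I-F).$$
For large $\mu$ the matrix $B(\mu)$ is invertible. Let $e_1$ be the first unit vector and $g(\mu)=B(\mu)^{-\top}e_1$. Such an $m$ then exists if
$$g(\mu)^\top J(\bar y-\beta)=\mu-\beta_1 .$$
If two of the vectors $g(\mu)$ are linearly independent, we can choose $\bar y$ to satisfy both equations. This gives two fixed points.

Suppose instead that the $g(\mu)$, for large $\mu$, are all parallel. They are then parallel to their limit $g=J^{-1}e_1$. We show that (5.3) holds.

The vector $B(\mu)^\top g=e_1+(I-F)\Pi(\mu)^{-1}g$ is a multiple of $e_1$. Hence so are $\Pi(\mu)^{-1}g$ and $P(\mu)^{-1}g=\Pi(\mu)^{-1}g+e_1$. It follows that $\Pi(\mu)e_1\in\mathbb Rg$ and $P(\mu)e_1=t(\mu)g$, where $t(\mu)<1$ and $t(\mu)\to1$. By (5.1),
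$$F_{11}\,t(\mu)Fg+Q_0e_1+\mu Q_1e_1\in\mathbb Rg .$$
Dividing by $\mu$ and letting $\mu\to\infty$ gives $Q_1e_1\in\mathbb Rg$. Since $t$ is not constant, it follows that $Fg\in\mathbb Rg$.

The first coordinate of $g$ is positive, and $F_{11}$ is a simple eigenvalue of the diagonal matrix $F$. Thus $g\in\mathbb Re_1$, and so $J_{1j}=(Q_1)_{1j}=0$ for $j\ge2$. Since $(Q_1)_{1j}$ is a positive multiple of $\Gamma_{1j}$, (5.3) holds.

*Sufficiency.* First consider (5.1) with an arbitrary input sequence $\mu_k\ge0$ in place of $m_k^{(1)}$. For $k\ge1$,
$$(Q_0^{-1}+J)^{-1}\le P_k\le J^{-1}.$$
Hence there is $\varrho<1$ with $FP_{k-1}F\le\varrho^2P_k^-$ for $k\ge2$. As $\Phi_kP_k^-\Phi_k^\top\le P_k$, we get
$$\big|P_k^{-1/2}\Phi_kFP_{k-1}^{1/2}\big|\le\varrho . \tag{5.4}$$
Two such recursions satisfy
$$P_k-\tilde P_k=\Phi_k\big(F(P_{k-1}-\tilde P_{k-1})F+(\mu_{k-1}-\tilde\mu_{k-1})Q_1\big)\tilde\Phi_k^\top .$$
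Together with (5.4), this shows that
$$\mu_k-\tilde\mu_k\to0\quad\Longrightarrow\quad P_k-\tilde P_k\to0 . \tag{5.5}$$

Now assume (5.3), and take a solution of the filter along bounded data. Let $\hat P_k$ solve (5.1) with the same inputs $m_k^{(1)}$ and with $\hat P_0=I$. Then $\hat P_k$ is block diagonal, and $P_k-\hat P_k\to0$ by (5.5).

In the norms $|x|_k=|\hat P_k^{-1/2}x|$, the map $\mathcal T$ is $1$-Lipschitz. By (5.4), $\Phi_kF$ has norm at most $\varrho+o(1)$ from $|\cdot|_{k-1}$ to $|\cdot|_k$. So $(m_k)$ is bounded, and replacing $P_k$ by $\hat P_k$ in (5.2), with $\Phi_k=I-P_kJ$, causes an error $o(1)$.

Consequently $(m_k^{(1)},(\hat P_k)_{11})$ stays in a compact subset of $\mathbb S$. Up to errors $o(1)$, it follows the one-factor filter (2.2)–(2.4) with parameters $\alpha_1,\beta_1,\sigma^2=\Gamma_{11}$ and $r=1/J_{11}$, and with data $\bar y_k^{(1)}$.

For two solutions, Theorem 3.3 now gives $m_k^{(1)}-\tilde m_k^{(1)}\to0$. Then (5.5) gives $P_k-\tilde P_k\to0$. Finally, (5.2) gives
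$$|m_k-\tilde m_k|_k\le\varrho\,|m_{k-1}-\tilde m_{k-1}|_{k-1}+o(1),$$
so $m_k-\tilde m_k\to0$. As the covariances are bounded below, the filter forgets. $\square$

The stochastic volatility example of [10] has correlated Brownian motions, so it violates (5.3).

**Remark 5.3.** A small change restores forgetting along bounded data for every model satisfying Assumption 5.1. Run a separate one-factor exact-variance filter on $\bar y_k^{(1)}$, with $r=(J^{-1})_{11}$. Use its mean as the input $\mu_k$ in the exact-variance recursion (5.1), and omit $\mathcal T$ from (5.2). For two initial values, the inputs merge by Theorem 3.3, the covariances by (5.5), and the means by (5.4).

## 6 Conclusion

In the CIR model, whether the inner layer of the Kalman particle filter forgets depends on the choice of transition variance. With the exact variance it is a hyperbolic contraction for all data. With the frozen variance it can be almost surely chaotic at misspecified parameters. The two versions have the same computational cost, which is a reason to prefer the exact one. With stochastic volatility, even the exact variance does not guarantee forgetting unless the volatility factor decouples.

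Our error bounds compare the recursive Kalman filter with the re-run Kalman filter. They do not cover the bias relative to the optimal filter, or the Monte Carlo error of the outer layer. We leave open whether the frozen-variance filter forgets almost surely at the true parameter, and whether the coupled filters of Section 5 do so under data generated by the model.
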